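# An Asymptotically Sharp Computability Threshold for Fidelity-based Model Checking over Quantum Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidelity-based model checking asks how well a protocol preserves an unknown quantum state. It is decidable over quantum Markov chains. We study it over finite quantum Markov decision processes, where a scheduler chooses the operations and no algorithm can approximate the optimal probability of reaching a goal. For an until formula without nested quantifiers, let $\mathrm{opt}$ be the least infidelity that a scheduler can guarantee for all inputs in the $d$-dimensional Hilbert space. For arbitrary noise with algebraic entries and any $\varepsilon>0$, we compute a scheduler of infidelity at most $(d+4\sqrt d+5)\,\mathrm{opt}+\varepsilon$. In every fixed dimension $d\ge6$, no algorithm achieves the ratio $d-5$. The best computable ratio is therefore $(1+o(1))d$. We also show that the fidelity guaranteed by *all* schedulers is computable to any precision. The results concern computability, and no running-time bound is claimed.

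**Keywords:** Model Checking, Quantum Computation, Markov Decision Process, Fidelity, Undecidability

## 1. Introduction

Probabilistic model checking treats Markov chains and Markov decision processes (MDPs) on an equal footing [2]. The nondeterminism of an MDP describes the choices of a controller or an environment, and its optimal reachability probabilities are computable in polynomial time.

In the quantum setting, the theory of chains is well developed. Feng *et al.* [8] introduced model checking over super-operator weighted quantum Markov chains (QMCs). Xu *et al.* [20] observed that the probability of an event says nothing about whether the quantum data survive it. They replaced probability by the minimum fidelity over all initial states, and decided the resulting logic by quantifier elimination.

With nondeterminism, the general results on optimal control are mostly negative. Reachability problems for quantum MDPs (QMDPs) were proved undecidable by Barry *et al.* [3] and by Ying and Ying [21]. Wolf *et al.* [19] proved that it is undecidable whether a sequence of noisy gates can exceed a fidelity threshold for a given state. Approximation does not help with reachability. QMDPs contain probabilistic automata, for which one cannot decide whether the optimal acceptance probability is close to $0$ or close to $1$ [11]. Positive results need restrictions such as discounting [16] or purely unitary dynamics [6, 7], or answer qualitative questions [9, 21].

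In this paper we show that the measure of [20] behaves differently. Since a scheduler must preserve *every* input, it cannot use the quantum system as a memory for free. A run that takes many irreversible steps has a nearly singular super-operator, and this costs about a $1/d$ fraction of its fidelity. So the runs that an algorithm cannot analyze have probability at most about $d$ times the infidelity. Conversely, giving up one of the $d$ dimensions already suffices to encode Post's correspondence problem. The two bounds agree to leading order.

Several tools are borrowed. The determinant of a channel was studied by Wolf and Cirac [18], and determinants and exterior powers are used for quantum trajectories in [5, 10]. End components are standard [2], and closures of unitary groups are computed in [7]. The encoding of words by rotations follows [6], and amplification by restarts is familiar from [1]. Descending chains of unions of subspaces appear in [9].

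For finite QMDPs with algebraic entries and until formulas without nested quantifiers, our contributions are:

1. an algorithm that synthesizes a scheduler whose infidelity is optimal up to the ratio $d+4\sqrt d+5$ and an arbitrarily small additive error, with no assumption on the noise (Theorem 5.6);
2. a proof that the ratio $d-5$ is unattainable in each fixed dimension $d\ge6$ (Theorem 6.3);
3. an algorithm that computes the fidelity under the worst scheduler to any precision (Theorem 5.7).

**Organization of the paper.** Section 2 collects notation and cited results. Sections 3 and 4 define the model and the logic. Section 5 gives the algorithms, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Preliminaries

Let $\mathcal H=\mathbb C^d$ with $d\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. Super-operators are completely positive, and we write them as lists $\mathcal E=\{\mathbf E_k\}$ of Kraus operators. The matrix representation of $\mathcal E$ is $\mathrm{S2M}(\mathcal E)=\sum_k\mathbf E_k\otimes\mathbf E_k^*$.

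For a unit vector $\psi$, write $\mathcal E(\psi)$ for $\mathcal E(|\psi\rangle\langle\psi|)$. The minimum fidelity of [20] and the *infidelity* of a trace-nonincreasing $\mathcal E$ are

$$\underline{\mathrm{Fid}}(\mathcal E)=\min_{\|\psi\|=1}\sqrt{\langle\psi|\mathcal E(\psi)|\psi\rangle},\qquad \mathrm{err}(\mathcal E)=1-\underline{\mathrm{Fid}}(\mathcal E)^2 .$$

The function $\mathrm{err}$ is continuous, and it does not increase when a super-operator is added to $\mathcal E$.

We use two additive quantities,

$$\mu(\mathcal E)=\mathrm{tr}\,\mathcal E(\mathbf I)=\sum_k\|\mathbf E_k\|^2,\qquad \nu(\mathcal E)=\mathrm{tr}\,\mathrm{S2M}(\mathcal E)=\sum_k|\mathrm{tr}\,\mathbf E_k|^2 .$$

We have $\nu\le d\mu$, and $\mu\le d$ if $\mathcal E$ is trace-nonincreasing. Averaging over the unit sphere gives [13]

$$\int\mathrm{tr}\,\mathcal E(\psi)\,d\psi=\frac\mu d,\qquad \int\langle\psi|\mathcal E(\psi)|\psi\rangle\,d\psi=\frac{\mu+\nu}{d(d+1)}. \tag{1}$$

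We rely on four known results.

- **(F1)** The first-order theory of the reals with algebraic constants has effective quantifier elimination [4].
- **(F2)** Given finitely many unitary matrices with algebraic entries, one can compute polynomial equations, in the real and imaginary parts of the entries, for the closure of the group they generate. Indeed, compact real matrix groups are algebraic [12], and Zariski closures of finitely generated matrix groups are computable [7].
- **(F3)** Post's correspondence problem (PCP) is undecidable [14]. Given pairs $(u_i,v_i)$ of nonempty binary words, it asks whether $u_{i_1}\cdots u_{i_n}=v_{i_1}\cdots v_{i_n}$ for some sequence with $n\ge1$.
- **(F4)** If $\cos\theta$ is rational and not in $\{0,\pm\frac12,\pm1\}$, then the rotations by $\theta$ about two perpendicular axes of $\mathbb R^3$ freely generate a free group [15].

## 3. Quantum Markov Decision Process

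**Definition 3.1.** A *QMDP* over $\mathcal H$ is a tuple $\mathfrak M=(S,Act,Q,L)$, in which

- $S$ is a finite set of classical states;
- $Act(s)$ is a finite nonempty set of actions for each $s\in S$;
- each $Q(s,a,t)$ is a super-operator whose Kraus operators have algebraic entries, and $\sum_{t}Q(s,a,t)$ is trace-preserving for each $a\in Act(s)$;
- $L$ labels the states with sets of atomic propositions.

A QMC is the case of one action per state. Measurement outcomes are recorded in the successor state $t$. As in [20], the initial quantum state is left parametric.

A *scheduler* $\sigma$ maps each finite path $\pi=s_0a_0s_1\cdots s_n$ to a probability distribution on $Act(s_n)$. Let $\sigma(\pi)$ be the product of the probabilities that $\sigma$ gives to the actions of $\pi$, and let

$$Q(\pi)=Q(s_{n-1},a_{n-1},s_n)\circ\cdots\circ Q(s_0,a_0,s_1).$$

Every scheduler is a mixture of deterministic ones, and a finite mixture of schedulers is equivalent to a scheduler.

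**Example 3.2.** A qubit is sent over a link. A failed attempt dephases it, and a successful one shifts its phase:

$$Q(s_0,\mathsf{send},s_0)=\{\tfrac3{\sqrt{20}}\mathbf I,\tfrac1{\sqrt{20}}\mathbf Z\},\qquad Q(s_0,\mathsf{send},s_1)=\{\tfrac1{\sqrt2}\mathrm{diag}(1,\mathrm i)\}.$$

The receiver has two actions, with $Q(s_1,\mathsf{tune},s_1)=\{\mathrm{diag}(1,\frac{3+4\mathrm i}5)\}$ and $Q(s_1,\mathsf{accept},s_2)=\{\mathbf I\}$. The state $s_2$ is absorbing and labelled $\mathtt{ok}$.

## 4. Quantum Computation Tree Logic

We split the fidelity quantifier of [20] into a maximal and a minimal version. Next and bounded-until formulas involve finitely many paths, so they are decidable by (F1). We therefore consider $\phi=\Phi_1\,\mathrm U\,\Phi_2$, where $\Phi_1$ and $\Phi_2$ are Boolean combinations of atomic propositions.

A state is a *goal* if it satisfies $\Phi_2$, *live* if it satisfies $\Phi_1\wedge\neg\Phi_2$, and *dead* otherwise. A finite path is *successful* if its last state is a goal and all earlier states are live. Put

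$$\Delta^\sigma(s)=\sum_{\pi\text{ successful from }s}\sigma(\pi)\,Q(\pi).$$

The series converges, since its partial sums increase and are trace-nonincreasing. Let $\Delta^\sigma_k(s)$ be the sum over paths of at most $k$ steps.

**Definition 4.1.** For a comparison operator $\sim$ and a rational threshold $\tau$,

$$s\models\mathfrak F^{\max}_{\sim\tau}[\phi]\ \text{ if }\ \sup_\sigma\underline{\mathrm{Fid}}(\Delta^\sigma(s))\sim\tau,\qquad s\models\mathfrak F^{\min}_{\sim\tau}[\phi]\ \text{ if }\ \inf_\sigma\underline{\mathrm{Fid}}(\Delta^\sigma(s))\sim\tau .$$

The *optimal infidelity* is $\mathrm{opt}(s)=\inf_\sigma\mathrm{err}(\Delta^\sigma(s))$.

**Example 4.2.** Take $\phi=\mathtt{true}\,\mathrm U\,\mathtt{ok}$ in Example 3.2. The link multiplies off-diagonal entries by a factor of modulus $\sum_k\frac12(\frac25)^k=\frac56$. Repeating $\mathsf{tune}$ cancels the phase arbitrarily well, but never exactly. So $\mathrm{opt}(s_0)=\frac1{12}$, and no scheduler attains it. The worst scheduler tunes forever and has fidelity $0$.

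## 5. Model Checking Algorithm

We approximate $\mathrm{opt}(s)$ in three steps:

1. show that nearly singular runs can be discarded at a bounded relative cost;
2. describe the remaining runs by a semialgebraic set;
3. optimize over that set.

The minimal quantifier is treated afterwards. Throughout, $R_d=d+4\sqrt d+5$.

### 5.1. Discarding nearly singular runs

Define the *weight* of a super-operator by

$$w(\mathcal E)=|\det\mathrm{S2M}(\mathcal E)|^{1/d^2}.$$

It is multiplicative under composition, satisfies $w(c\mathcal E)=c\,w(\mathcal E)$ for $c\ge0$, and equals $1$ on unitary channels.

A pair $(s,a)$ is *reversible* if every $Q(s,a,t)$ has the form $p\cdot\{\mathbf U\}$ with $p\ge0$ and $\mathbf U$ unitary. This property is decidable, and $\mathbf U$ can be chosen with algebraic entries. The outcome probabilities $p$ of a reversible pair do not depend on the quantum state.

**Lemma 5.1.** *We have $\sum_tw(Q(s,a,t))\le1$, with equality if and only if $(s,a)$ is reversible.*

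*Proof.* The weight is the geometric mean of the $d^2$ singular values of $\mathrm{S2M}(\mathcal E)$. Comparing it with their quadratic mean and applying Cauchy–Schwarz gives

$$w(\mathcal E)\le\frac1d\Big(\sum_{k,l}|\mathrm{tr}\,\mathbf E_k^\dagger\mathbf E_l|^2\Big)^{1/2}\le\frac{\mu(\mathcal E)}d .$$

The second inequality is tight exactly when all the $\mathbf E_k$ are multiples of one matrix. The first is then tight exactly when that matrix is a multiple of a unitary. Finally, $\sum_t\mu(Q(s,a,t))=d$. ∎

If all Kraus operators are singular, it is known that $\nu\le(d-1)\mu$ [17]. We need this bound, with an error term, under the assumption that the super-operator itself is nearly singular.

**Lemma 5.2.** *Every super-operator satisfies $\sqrt\nu\le\sqrt{(d-1)\mu}+2d^{1/4}\sqrt w$.*

*Proof.* The least singular value of $\mathrm{S2M}(\mathcal E)$ is at most $w$. Since $\mathcal E$ and its adjoint preserve Hermiticity, there is a Hermitian $\mathbf X\ne0$ with $\|\mathcal E(\mathbf X)\|\le w\|\mathbf X\|$. Scale $\mathbf X$ so that its eigenvalues are $1=x_1\ge\dots\ge x_d\ge-1$, and work in its eigenbasis. Put $\eta=\sqrt d\,w$ and $b=\max(0,-x_d)$.

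Define the vectors $v_{ij}=(\langle i|\mathbf E_k|j\rangle)_k$ and the numbers $r_i=\sum_j\|v_{ij}\|^2$. Then $\mu=\sum_ir_i$ and $\sqrt\nu=\|\sum_iv_{ii}\|$. Moreover,

$$\Big|\sum_jx_j\|v_{ij}\|^2\Big|=|\langle i|\mathcal E(\mathbf X)|i\rangle|\le\eta .$$

Taking $i=1$ and $i=d$ gives

$$(1+b)\|v_{11}\|^2\le br_1+\eta,\qquad (1+b)\|v_{dd}\|^2\le r_d+\eta,$$

where the second inequality is trivial if $b=0$. By Cauchy–Schwarz, $\|v_{11}\|+\|v_{dd}\|\le\sqrt{r_1+r_d}+2\sqrt\eta$. Therefore

$$\sqrt\nu\le\sqrt{r_1+r_d}+\sum_{1<i<d}\sqrt{r_i}+2\sqrt\eta\le\sqrt{(d-1)\mu}+2\sqrt\eta .\qquad∎$$

**Lemma 5.3.** *Let $\mathcal E=\mathcal E_0+\mathcal E_1$ be trace-nonincreasing, where $\mathcal E_0$ is a super-operator and $\mathcal E_1$ is a countable sum of super-operators of total weight at most $y$. Then*

$$\sqrt{\mathrm{err}(\mathcal E_0)}\le\sqrt{R_d\,\mathrm{err}(\mathcal E)}+2d^{1/8}y^{1/4}.$$

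*Proof.* Write $\beta=\mathrm{err}(\mathcal E)$, $\mathcal E_1=\{\mathbf E_k\}$, $\mu=\mu(\mathcal E_1)$, $\nu=\nu(\mathcal E_1)$ and $\zeta=2d^{1/4}\sqrt y$.

Apply Lemma 5.2 to each summand of $\mathcal E_1$. Minkowski's inequality gives $\sqrt\nu\le\sqrt{(d-1)\mu}+\zeta$. Since $\sqrt\nu\le d$,

$$\nu\le(d-1)\mu+2d\zeta. \tag{2}$$

For each unit vector $\psi$ we have $\mathrm{tr}\,\mathcal E_1(\psi)\le1-\langle\psi|\mathcal E_0(\psi)|\psi\rangle$, so

$$\sum_k\big(\|\mathbf E_k\psi\|^2-|\langle\psi|\mathbf E_k|\psi\rangle|^2\big)\le\beta. \tag{3}$$

Averaging (3) by (1) gives $d\mu-\nu\le d(d+1)\beta$. Eliminating $\mu$ with (2), we obtain

$$\nu/d^2\le d\beta+2\zeta .$$

Now let $g(\psi)=(\langle\psi|\mathbf E_k|\psi\rangle)_k$. For orthonormal $\psi,\varphi$ and $\chi_\pm=(\psi\pm\varphi)/\sqrt2$,

$$g(\psi)-g(\varphi)=(\langle\chi_-|\mathbf E_k|\chi_+\rangle)_k+(\langle\chi_+|\mathbf E_k|\chi_-\rangle)_k .$$

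By (3), each term on the right has norm at most $\sqrt\beta$. The mean of $g$ over an orthonormal basis containing $\psi$ is $(\mathrm{tr}\,\mathbf E_k/d)_k$, which has norm $\sqrt\nu/d$. Hence

$$\|g(\psi)\|\le\sqrt\nu/d+2\sqrt\beta\le(\sqrt d+2)\sqrt\beta+\sqrt{2\zeta}.$$

The lemma follows from $\mathrm{err}(\mathcal E_0)\le\beta+\max_\psi\|g(\psi)\|^2$ and $R_d=1+(\sqrt d+2)^2$. ∎

### 5.2. Synthesizing the super-operators of the remaining runs

Reversible loops do not reduce weight, so we collapse them. An *end component* is a nonempty set of reversible pairs at live states whose graph of nonzero transitions is strongly connected and has no edge leaving its states. The maximal end components are disjoint and computable [2].

A pair at a live state is *internal* if it lies in an end component, and *external* otherwise. The *class* $[s]$ of a live state is the state set of its maximal end component, or $\{s\}$ if there is none. For $t\in[s]$, let $G(s,t)$ be the closure of the set of unitary products along internal paths from $s$ to $t$. The empty path is included when $s=t$.

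**Lemma 5.4.** *The set $G(s,t)$ is effectively semialgebraic. For every $\mathbf V\in G(s,t)$ and $\varepsilon>0$, some scheduler using only internal pairs moves almost surely from $s$ to $t$ with an accumulated unitary within $\varepsilon$ of $\mathbf V$.*

*Proof.* The set $G(s,s)$ is a closed subsemigroup of a compact group, so it is a group. For each $x\in[s]$, fix internal paths from $s$ to $x$ and from $x$ to $s$, with products $\mathbf P_x$ and $\mathbf R_x$. Take $\mathbf P_s=\mathbf I$.

For an internal transition $x\to x'$ with unitary $\mathbf U$, the matrix

$$\mathbf P_{x'}^{-1}\mathbf U\mathbf P_x=(\mathbf R_{x'}\mathbf P_{x'})^{-1}(\mathbf R_{x'}\mathbf U\mathbf P_x)$$

lies in $G(s,s)$. By telescoping, every path product from $s$ to $t$ is $\mathbf P_t$ times a product of these matrices. So they generate a dense subgroup of $G(s,s)$, and $G(s,t)=\mathbf P_tG(s,s)$. The first claim follows from (F2).

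For the second claim, choose internal actions uniformly at random. The current state $x$ and accumulated unitary $\mathbf U$ stay in the compact set $\{(x,\mathbf U):\mathbf U\in G(s,x)\}$. At each such point,

$$\mathbf V\mathbf U^{-1}=\mathbf V(\mathbf R_x\mathbf U)^{-1}\mathbf R_x\in G(x,t).$$

So some internal path leads to $t$ with an accumulated unitary at distance less than $\varepsilon$ from $\mathbf V$. The same path works for nearby points, and by compactness finitely many paths suffice. The target is thus hit within a fixed number of steps with probability bounded away from zero. Hence it is hit almost surely. ∎

We define sets $C_n(s)$ of super-operators and numbers $y_n(s)$.

- At a goal, $C_n(s)$ contains only the identity channel, and $y_n(s)=0$.
- At a dead state, $C_n(s)$ contains only $0$, and $y_n(s)=0$.
- At a live state, $C_0(s)$ contains only $0$, and $y_0(s)=1$.

For a live state $s$, let $C_{n+1}(s)$ be the convex hull of $0$ and all super-operators

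$$\sum_{t'}\mathcal E_{t'}\circ Q(t,a,t')\circ\{\mathbf V\},$$

where $t\in[s]$, $(t,a)$ is external, $\mathbf V\in G(s,t)$ and $\mathcal E_{t'}\in C_n(t')$. Also let

$$y_{n+1}(s)=\max_{t\in[s],\ (t,a)\text{ external}}\ \sum_{t'}w(Q(t,a,t'))\,y_n(t'), \tag{4}$$

with an empty maximum equal to $0$.

The sets $C_n(s)$ are compact and convex. They are effectively semialgebraic by Lemma 5.4, Carathéodory's theorem and (F1).

**Lemma 5.5.** *For every state $s$:*

1. *$\mathrm{opt}(s)\le\mathrm{err}(\mathcal E)$ for all $n$ and all $\mathcal E\in C_n(s)$;*
2. *for all $n$ and $\sigma$, we have $\Delta^\sigma(s)=\mathcal E_0+\mathcal E_1$, where $\mathcal E_0\in C_n(s)$ and $\mathcal E_1$ is a countable sum of super-operators of total weight at most $y_n(s)$;*
3. *$y_n(s)\to0$ as $n\to\infty$.*

*Proof.* (1) We show by induction on $n$ that $\mathcal E$ can be approximated arbitrarily well by a super-operator $\mathcal E'$ such that $\Delta^\sigma(s)-\mathcal E'$ is completely positive for some $\sigma$. Any scheduler serves for $\mathcal E=0$, and convex combinations are realized by mixing. For a generating element of $C_{n+1}(s)$, approximate $\mathbf V$ by Lemma 5.4, play $a$, and use the induction hypothesis at $t'$. The claim follows from the continuity and monotonicity of $\mathrm{err}$.

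(2) Let $\mathcal E_0$ collect the successful paths with at most $n$ external steps, and let $\mathcal E_1$ collect the others. The claim is trivial if $s$ is not live. For live $s$ and $n=0$, it holds because Lemma 5.1 bounds the total weight of all successful paths by $1$.

For the induction step, split each successful path at its first external action. An initial internal segment followed by an external action contributes a scalar times a unitary in $G(s,t)$. These scalars are probabilities of disjoint events, so they sum to at most $1$. Apply the induction hypothesis to the residual schedulers. Then $\mathcal E_0$ is a countable convex combination of elements of the compact convex set $C_{n+1}(s)$, so it lies in that set. The bound on the weight follows from (4).

(3) By Lemma 5.1, $y_n$ decreases to a fixed point $y$ of (4). Suppose that $\max y>0$. The set $Y$ of states attaining the maximum is a union of classes. For each class in $Y$, choose an external pair attaining the maximum in (4). By Lemma 5.1, that pair is reversible and all its successors lie in $Y$.

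Consider the graph on $Y$ formed by the chosen pairs and the internal pairs. A bottom strongly connected component of it is a union of classes. Its pairs form an end component that contains an external pair, which is a contradiction. ∎

In Example 3.2, the only internal pair is $(s_1,\mathsf{tune})$, and $G(s_1,s_1)$ consists of all matrices $\mathrm{diag}(1,e^{\mathrm i\theta})$. The failed attempt has weight $1/\sqrt5$, so $y_n(s_0)=O(5^{-n/2})$.

### 5.3. Approximating the maximal fidelity-quantifier formula

> **Algorithm 1.** Synthesizing a scheduler.
>
> **Input:** a QMDP $\mathfrak M$, a state $s$, an until formula $\phi$, and a rational $\varepsilon>0$.
> **Output:** a scheduler $\sigma$ and an algebraic number $u$.
>
> 1. Compute the maximal end components and the sets $G(t,t')$.
> 2. Iterate (4) until $z=2d^{1/8}y_n(s)^{1/4}$ satisfies $2\sqrt{R_d}\,z+z^2\le\varepsilon/2$.
> 3. Compute $e_n=\min\{\mathrm{err}(\mathcal E):\mathcal E\in C_n(s)\}$ by (F1), and put $u=e_n+\varepsilon/2$.
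> 4. Enumerate integers $k$ and rational schedulers $\sigma$ for the first $k$ steps, until $\mathrm{err}(\Delta_k^\sigma(s))<u$.
> 5. Return $\sigma$, continued arbitrarily, and $u$.

**Theorem 5.6 (Approximability).** *Algorithm 1 terminates on every input, and*

$$\mathrm{opt}(s)\le\mathrm{err}(\Delta^\sigma(s))\le u\le(d+4\sqrt d+5)\,\mathrm{opt}(s)+\varepsilon .$$

*Proof.* Step 2 terminates by Lemma 5.5(3). Lemmas 5.5(2) and 5.3 give $\sqrt{e_n}\le\sqrt{R_d\,\mathrm{err}(\Delta^{\sigma'}(s))}+z$ for every scheduler $\sigma'$. Take the infimum over $\sigma'$, square, and use $\mathrm{opt}(s)\le1$. This yields $e_n\le R_d\,\mathrm{opt}(s)+\varepsilon/2$.

By Lemma 5.5(1), some scheduler has infidelity below $u$. The strict inequality survives truncation to sufficiently many steps and a sufficiently fine rounding of the probabilities. Each test in Step 4 is decidable by (F1), so Step 4 terminates. ∎

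In particular, for rationals $\delta\ge0$ and $\delta'>R_d\delta$, one can distinguish $\mathrm{opt}(s)\le\delta$ from $\mathrm{opt}(s)\ge\delta'$.

### 5.4. Approximating the minimal fidelity-quantifier formula

**Theorem 5.7.** *Given a QMDP, a state $s$ and an until formula, the number $\inf_\sigma\underline{\mathrm{Fid}}(\Delta^\sigma(s))$ is computable to any precision.*

*Proof.* Let $\mathbf M$ be the projector onto $\sum_i|i,i\rangle$ in $\mathcal H\otimes\mathcal H$, and let super-operators act on the second factor. For $\rho_\psi=|\psi^*,\psi\rangle\langle\psi^*,\psi|$ we have

$$\langle\psi|\mathcal E(\psi)|\psi\rangle=d\cdot\mathrm{tr}(\mathbf M\mathcal E(\rho_\psi)).$$

For $\rho\succeq0$, define the minimal rewards

$$V(s,\rho)=\inf_\sigma\mathrm{tr}\big(\mathbf M\,\Delta^\sigma(s)(\rho)\big),\qquad V_k(s,\rho)=\min_\sigma\mathrm{tr}\big(\mathbf M\,\Delta_k^\sigma(s)(\rho)\big).$$

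Deterministic schedulers suffice for $V_k$. So $V_k(s,\rho)$ is the minimum of $\mathrm{tr}(\mathbf A\rho)$ over a computable finite set $\mathcal A_k(s)$ of operators $0\preceq\mathbf A\preceq\mathbf I$. At live states,

$$V_{k+1}(s,\rho)=\min_a\sum_tV_k\big(t,Q(s,a,t)(\rho)\big). \tag{5}$$

The zero sets $Z_k(s)$ of $V_k(s,\cdot)$ decrease with $k$. Each is the intersection of the positive cone with a real algebraic set, so they stabilize by Hilbert's basis theorem. By (F1), we can find $N\ge1$ such that $Z_{N+1}(t)=Z_N(t)$ for all $t$. By (5), from any $\rho\in Z_N(t)$ a scheduler can remain in the sets $Z_N$ forever, and so collect reward $0$.

Let $\kappa$ be the least positive eigenvalue of the operators in $\bigcup_t\mathcal A_N(t)$, or $1$ if there is none. Take $\mathbf A\in\mathcal A_N(t)$, and let $\mathbf P$ project onto its kernel. Since $\mathbf P\in Z_N(t)$, some scheduler has reward $\mathrm{tr}(\mathbf A'\rho)$ on every $\rho$, where $0\preceq\mathbf A'\preceq\mathbf I$ and $\mathrm{tr}(\mathbf A'\mathbf P)=0$. Then $\mathbf A'\preceq\mathbf I-\mathbf P\preceq\mathbf A/\kappa$. Hence $V\le V_N/\kappa$.

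Now let $\mathrm{tr}\,\rho=1$, and take an optimal scheduler for $V_{kN}(s,\rho)$. In one of its $k$ blocks of $N$ steps, it collects reward at most $1/k$. So the values of $V_N$ on the unnormalized live configurations at the start of that block sum to at most $1/k$. Switching there to nearly optimal schedulers for $V$ shows that

$$V_{kN}(s,\rho)\le V(s,\rho)\le V_{kN}(s,\rho)+\frac1{\kappa k}.$$

Thus $d\min_\psi V_{kN}(s,\rho_\psi)$, which is computable by (F1), is within $d/(\kappa k)$ of $\inf_\sigma\underline{\mathrm{Fid}}(\Delta^\sigma(s))^2$. ∎

## 6. Optimality of the Ratio

We reduce PCP to the approximation of $\mathrm{opt}$. The QMDP first empties one level, at a cost of $1/d$ in infidelity. The data then occupy a hyperplane, and the normal vector of that hyperplane serves as a memory.

The reduction separates two powers of a small parameter $\xi$. If the PCP instance has a solution, a scheduler can pass a certain gadget with disturbance $O(\xi^4)$. Otherwise every scheduler causes disturbance $\Omega(\xi^3)$. Repetition turns this into a large gap.

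### 6.1. Constructing the gadget

Fix a PCP instance and a rational $\xi\in(0,\frac12]$. Put $\ell=\max_i(|u_i|+|v_i|)$ and $\lambda=25^{-\ell}$.

The gadget acts on five basis vectors $e,f_1,\dots,f_4$, and leaves the other levels alone. All its matrices are real. We identify $W=\mathrm{span}_{\mathbb R}(f_1,\dots,f_4)$ with the quaternions, with $f_1$ corresponding to $1$.

Map the two letters to $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$, and extend this multiplicatively to a map $u\mapsto q_u$ on words. Conjugation by these two quaternions rotates $\mathbb R^3$ about perpendicular axes by an angle with cosine $-7/25$. By (F4), $q_uq_v^{-1}$ is real only if $u=v$. Its coordinates are integer multiples of $5^{-|u|-|v|}$, so

$$u\ne v\ \Longrightarrow\ |\mathrm{Im}(q_uq_v^{-1})|^2\ge25^{-|u|-|v|}. \tag{6}$$

Let $\mathbf D(r)=\mathbf I+(r-1)|e\rangle\langle e|$. Besides coins and fixed rotations, we use four primitives.

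- The *letter gate* $\mathbf L_i$ fixes $e$ and maps $x\in W$ to $q_{u_i}xq_{v_i}^{-1}$.
- A *free rotation* in a coordinate plane is a loop in which the scheduler may rotate by $\arccos\frac35$ any number of times. This approximates every rotation of the plane.
- A *scaling* $(p_1,r_1;p_2,r_2)$ has Kraus operators $\sqrt{p_1}\,\mathbf D(r_1)$ and $\sqrt{p_2}\,\mathbf D(r_2)$, where $p_1+p_2=p_1r_1^2+p_2r_2^2=1$. Its first outcome continues, and its second jumps to Abort.
- The *guard* is the measurement with projectors $\mathbf D(0)$ and $|e\rangle\langle e|$. Its second outcome leads to a dead state.

Put $g=\sqrt{1-\xi^2}\,e+\xi f_1$. The gadget runs in rounds, as follows.

1. **Start.** Perform a free rotation in the plane $(e,f_1)$.
2. **Word.** One or more times, choose $i$ and apply $\mathbf L_i$, followed by the scaling $(\frac12,\lambda;\frac12,\sqrt{2-\lambda^2})$. Then a fair coin selects Test or Climb.
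3. **Test.** Perform a free rotation in the plane $(e,f_1)$, apply the guard, and begin a new round.
4. **Climb.** Apply the scaling $(\frac18,2;\frac78,\sqrt{4/7})$ any number of times. Then apply the rotation of the plane $(e,f_1)$ that takes $g$ to $e$, apply the guard, and *exit*.
5. **Abort.** Perform any sequence of free rotations in the coordinate planes of $\mathbb Re\oplus W$, apply the guard, and begin a new round.

Fix a scheduler. Its probabilities, the coins and the numbers $p_i$ define a probability law on runs in which every guard gives its first outcome. We write $\mathbb E$ for expectation under this law.

A finite run of probability $p$ has Kraus operator $\sqrt p\,(\mathbf K\oplus\mathbf I)$, where the $5\times5$ matrix $\mathbf K$ is a product of rotations and matrices $\mathbf D(r)$. At the exit, $\mathbf K$ maps $W$ into $W$. Let $\mathbf Y$ be its restriction to $W$, and set $\mathbf Y=0$ on runs that do not exit. Since the total operation is trace-nonincreasing,

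$$\mathbb E[\mathbf Y^\dagger\mathbf Y]\preceq\mathbf I. \tag{7}$$

### 6.2. Analyzing the gadget

**Lemma 6.1.**

1. *If the PCP instance has no solution, every scheduler satisfies $\mathbb E|\det\mathbf Y|\le1-\xi^3/35$.*
2. *If it has a solution, then for each $\alpha\in(0,1]$ some scheduler satisfies $\mathbb E|\det\mathbf Y|^\alpha\ge1-6\xi^4$.*

*Proof.* We follow the vector $h=\mathrm{cof}(\mathbf K)\,e$, where $\mathrm{cof}$ is the cofactor matrix. Write $h=(h_0,x)$ with $x\in W$. Initially $h=e$.

Since $\mathrm{cof}$ is multiplicative, a rotation acts on $h$ as itself, while $\mathbf D(r)$ maps $(h_0,x)$ to $(h_0,rx)$. So $h$ is a multiple of $e$ after each guard, and $h=(\det\mathbf Y)\,e$ at the exit. Between guards, $\|h\|^2$ is a martingale.

Consider one round started from $h=e$. Let $h'$ be the vector just before the guard, with $h'=0$ if the round never ends. Put $\varrho=|\langle e|h'\rangle|$. Then $\mathbb E\|h'\|^2\le1$, and $|\det\mathbf Y|$ is the product of the factors $\varrho$ over all rounds.

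(1) It suffices to treat deterministic schedulers. Let $a=\mathbb E[\varrho;\text{exit}]$ and $b=\mathbb E[\varrho;\text{new round}]$, and put $\Lambda=1-a-b$. The distance $\delta=\min_\pm\|h'\pm e\|$ satisfies $\delta^2=\|h'\|^2-2\varrho+1$. Hence

$$\mathbb E\,\delta^2\le2\Lambda. \tag{8}$$

We claim that $a\le34\Lambda/\xi^3$. This is clear if the scheduler cannot exit in this round. Otherwise it chooses a starting angle $\theta$, a sequence of $n\ge1$ letter gates, and a number $m\ge0$ of climbing steps. The exit then has probability $p=2^{-n-1}8^{-m}$.

When the coin is tossed, we have $h=(\cos\theta,x_n)$ with

$$x_n=\lambda^n\sin\theta\cdot q_uq_v^{-1}.$$

Here $u$ and $v$ are the concatenations along the reversed index sequence. They differ, and $|u|+|v|\le\ell n$. By (6),

$$|\mathrm{Im}\,x_n|^2\ge\lambda^n|x_n|^2\ge|x_n|^3 .$$

The Test branch has probability $2^{-n-1}$, and its rotation leaves $\mathrm{Im}\,x_n$ unchanged. So $\delta^2\ge|x_n|^3$ on this branch, which also holds if the branch never ends. Its contribution to $\mathbb E\,\delta^2$ is therefore at least

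$$2^{-n-1}|x_n|^3=p\,(2^m|x_n|)^3 .$$

On the exit branch, $\delta$ is the distance from $(\cos\theta,2^mx_n)$ to $\pm g$. Its contribution is at least $p\,(2^m|x_n|-\xi)^2$.

Whether or not $2^m|x_n|\ge\xi/2$, one of the two contributions is at least $p\xi^3/8$. So $p\le16\Lambda/\xi^3$ by (8). Since $\varrho\le2+\delta^2$, we get $a\le2p+2\Lambda\le34\Lambda/\xi^3$, as claimed.

The claim implies $a\le(1-\xi^3/35)(1-b)$. By induction on $k$, the runs that exit within $k$ rounds contribute at most $1-\xi^3/35$ to $\mathbb E|\det\mathbf Y|$. Letting $k\to\infty$ proves (1).

(2) First suppose that free rotations are exact. Choose $n$ letter gates whose reversed index sequence is a solution, so that $x_n=\lambda^n\sin\theta$ is real. Let $\eta=\arcsin\xi$. For a large number $m$ of climbing steps, choose $\theta\in(0,\eta]$ by

$$\tan\theta=2^{-m}\lambda^{-n}\tan\eta .$$

After the climb, $h=(\cos\theta/\cos\eta)\,g$. So the exit has probability $p=2^{-n-1}8^{-m}$, and $\varrho\ge1$ there. In Test and Abort, rotate $h$ onto the line through $e$.

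On every branch we then have $\varrho^2=\cos^2\theta+|x|^2$, where $x$ is the $W$-component before the last rotations. Also $\mathbb E\varrho^2=1$. It follows that $\mathbb E(\varrho^2-1)^2\le\mathbb E|x|^4$.

The Test branch and the aborts during Word contribute at most $4\sin^4\theta$ to $\mathbb E|x|^4$. This is $O(16^{-m})=o(p)$ as $m\to\infty$. The Climb branches contribute at most

$$2^{-n-1}\sum_{j=0}^m8^{-j}(2^jx_n)^4\le2p\,(2^mx_n)^4\le2p\tan^4\eta .$$

As $\tan^4\eta\le\frac{16}9\xi^4$, we have $\mathbb E(\varrho^2-1)^2\le6p\xi^4$ for large $m$.

For $t\ge0$ and $\gamma\in(0,1)$, Bernoulli's inequality gives

$$t^\gamma\ge\frac t{1+(1-\gamma)(t-1)}\ge1+\gamma(t-1)-(t-1)^2 .$$

Taking $t=\varrho^2$ and $\gamma=\alpha/2$, we find $1\ge\mathbb E\varrho^\alpha\ge1-6p\xi^4$.

Let $a_\alpha=\mathbb E[\varrho^\alpha;\text{exit}]\ge p$ and $b_\alpha=\mathbb E[\varrho^\alpha;\text{new round}]$. Using the same strategy in every round gives

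$$\mathbb E|\det\mathbf Y|^\alpha=\frac{a_\alpha}{1-b_\alpha}\ge\frac1{1+6\xi^4}>1-6\xi^4 .$$

A round has finitely many branches, so $a_\alpha$ and $b_\alpha$ depend continuously on the rotations. The strict inequality thus persists for sufficiently accurate free rotations. ∎

A scheduler might sacrifice a few more levels and protect the rest. The next lemma rules this out, by showing that the loss affects every five-dimensional subspace that projects onto $W$.

Let $\mathbf Z=(\mathbf Y^\dagger\mathbf Y-\mathbf I)\oplus0$ on $e^\perp$, and let $\mathbf Z_V$ be its compression to a subspace $V$. The map $\mathbf Y\oplus\mathbf I$ multiplies squared volumes in $V$ by $\det(\mathbf I+\mathbf Z_V)$. We write $\mathbf P_V$ for the projector onto $V$.

**Lemma 6.2.** *Let $V\subseteq e^\perp$ have dimension $5$, and suppose that $\mathbf P_W\mathbf P_V\mathbf P_W\succeq\kappa\mathbf P_W$ with $\kappa\in[0,1]$. Then*

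$$\mathbb E\det(\mathbf I+\mathbf Z_V)^{1/5}\le1-\frac{\kappa^2}{680}\big(1-\mathbb E|\det\mathbf Y|\big).$$

*Proof.* Let $1+t_1,\dots,1+t_4$ be the singular values of $\mathbf Y$, and put $\delta=\max_i|t_i|$. By (7), $\mathbb E\mathbf Z\preceq0$. So both terms of

$$D=-\mathbb E\,\mathrm{tr}\,\mathbf Z+\mathbb E\,\delta^2$$

are nonnegative.

We first note that $\prod_i(1+t_i)\ge1+\sum_it_i-8\sum_it_i^2$. For $\delta\le\frac12$ this follows from $\ln(1+t)\ge t-t^2$, and for $\delta>\frac12$ the right side is negative. Since $\mathrm{tr}\,\mathbf Z=\sum_i(2t_i+t_i^2)$, we obtain $|\det\mathbf Y|\ge1+\frac12\mathrm{tr}\,\mathbf Z-34\delta^2$. Therefore

$$1-\mathbb E|\det\mathbf Y|\le34D. \tag{9}$$

Next, let $\omega_1,\dots,\omega_5$ be the eigenvalues of $\mathbf I+\mathbf Z_V$, and put $\delta_V=\max_j|\sqrt{\omega_j}-1|$. One eigenvalue equals $1$, because $\mathbf Z$ has rank at most $4$. Replace it and an eigenvalue attaining $\delta_V$ by two copies of their geometric mean. The inequality of arithmetic and geometric means then gives

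$$\det(\mathbf I+\mathbf Z_V)^{1/5}\le1+\tfrac15\mathrm{tr}\,\mathbf Z_V-\tfrac15\delta_V^2. \tag{10}$$

Also $\mathbb E\,\mathrm{tr}\,\mathbf Z_V\le\kappa\,\mathbb E\,\mathrm{tr}\,\mathbf Z$, since $\mathbb E\mathbf Z\preceq0$ is supported on $W$.

We show that $\delta_V\ge\kappa\delta/2$, assuming $\kappa>0$. Take a unit eigenvector $y\in W$ of $\mathbf Z$ whose eigenvalue $z$ satisfies $|\sqrt{1+z}-1|=\delta$. By the hypothesis, some $v\in V$ has $\mathbf P_Wv=y$ and $1\le\|v\|^2\le1/\kappa$. The Rayleigh quotient of $\mathbf Z_V$ at $v$ is $cz$ for some $c\in[\kappa,1]$. Hence

$$\delta_V\ge|\sqrt{1+cz}-1|=\frac{c|z|}{\sqrt{1+cz}+1}\ge\frac{\kappa|z|}{2(\sqrt{1+z}+1)}=\frac{\kappa\delta}2 .$$

So the expectation of (10) is at most $1-\kappa^2D/20$, and (9) completes the proof. ∎

### 6.3. Amplifying the gap

**Theorem 6.3 (Inapproximability).** *Fix $d\ge6$ and $\varepsilon>0$. For QMDPs of dimension $d$ and the formula $\mathtt{true}\,\mathrm U\,\mathtt{ok}$, no algorithm distinguishes*

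$$\mathrm{opt}(s)\le\frac1d+\varepsilon\qquad\text{from}\qquad\mathrm{opt}(s)\ge1-\frac5{d+1}-\varepsilon .$$

*Consequently, no algorithm computes, for every such QMDP and every rational $\varepsilon'>0$, a number $u$ with $\mathrm{opt}(s)\le u\le(d-5)\,\mathrm{opt}(s)+\varepsilon'$.*

*Proof.* Put $N=\lceil\xi^{-7/2}\rceil$ and $\mathbf P_j=\mathbf I-|j\rangle\langle j|$. The QMDP has three stages.

1. Measure with the Kraus operators $\mathbf P_j/\sqrt{d-1}$ for $j=1,\dots,d$. Record the outcome $j$, and put $e=|j\rangle$.
2. Repeat $N$ times: choose four of the other basis vectors uniformly at random, call them $f_1,\dots,f_4$, and run the gadget until it exits.
3. Perform any sequence of free rotations in the coordinate planes of $\mathbb R^d$, and then move to a state labelled $\mathtt{ok}$.

The dead state of the guards is an absorbing state without the label $\mathtt{ok}$. This finite QMDP is computable from the PCP instance.

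Given $j$, let $\mathbf T$ be the product of the $N$ maps $\mathbf Y\oplus\mathbf I$ on $e^\perp$. Set $\mathbf T=0$ if Stage 2 is not completed. A successful run of probability $p$ has Kraus operator $\sqrt{p/(d-1)}\,\mathbf O\mathbf T\mathbf P_j$, where $\mathbf O$ is the rotation from Stage 3. We have $\mathbb E[\mathbf T^\dagger\mathbf T]\preceq\mathbf P_j$.

*Suppose that the instance has a solution.* In every pass, use the scheduler of Lemma 6.1(2) with $\alpha=1/(d-1)$. Then $\mathbb E|\det\mathbf T|^\alpha\ge1-6N\xi^4$.

Let $|\mathbf T|=(\mathbf T^\dagger\mathbf T)^{1/2}$ and $\mathbf A=\mathbb E|\mathbf T|$. By Cauchy–Schwarz, $\mathbf A\preceq\mathbf P_j$. By the inequality of the means, $\mathrm{tr}\,\mathbf A\ge(d-1)(1-6N\xi^4)$. Together these give

$$\mathbf A\succeq(1-\epsilon_1)\mathbf P_j,\qquad\text{where }\epsilon_1=6dN\xi^4=O_d(\xi^{1/2}).$$

We take $\xi$ small enough that $\epsilon_1<1$.

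The matrix $\mathbf T$ is real and is determined by the history. Its polar factor can be extended to an element of $SO(d)$ by a choice of sign on $e$. So in Stage 3 the scheduler can turn $\mathbf T$ into $|\mathbf T|$ with arbitrary accuracy. In the limit, the squared fidelity on any input $\psi$ is

$$\sum_j\frac{\mathbb E\langle\psi|\,|\mathbf T|\,|\psi\rangle^2}{d-1}\ge\frac{(1-\epsilon_1)^2}{d-1}\sum_j\langle\psi|\mathbf P_j|\psi\rangle^2\ge(1-\epsilon_1)^2\Big(1-\frac1d\Big).$$

The last step uses $\sum_j\langle\psi|\mathbf P_j|\psi\rangle=d-1$. Hence $\mathrm{opt}(s)\le1/d+2\epsilon_1$.

*Suppose that the instance has no solution.* Let $V\subseteq e^\perp$ be any subspace of dimension $5$. The principal $4\times4$ minors of $\mathbf P_V$ sum to $\binom54=5$, so one of them is at least $d^{-4}$. All eigenvalues of that submatrix are at most $1$, so its least eigenvalue is at least $d^{-4}$.

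Thus, with probability at least $d^{-4}$, the random choice in Stage 2 satisfies Lemma 6.2 with $\kappa=d^{-4}$. Every other choice satisfies it with $\kappa=0$. By Lemma 6.1(1), whatever the history and the scheduler, one pass multiplies the $\frac25$-th power of volume in $V$ by an expected factor of at most $1-c_d\xi^3$. Here $c_d=d^{-12}/23800$.

Apply this pass by pass to the images of each five-dimensional coordinate subspace $V_0\subseteq e^\perp$. Let $\mathrm{vol}(\mathbf T|_{V_0})$ be the product of the singular values of the restriction. By the Cauchy–Binet formula, the fifth largest singular value of $\mathbf T$ satisfies

$$\varsigma_5(\mathbf T)^2\le\Big(\sum_{V_0}\mathrm{vol}(\mathbf T|_{V_0})^2\Big)^{1/5}\le\sum_{V_0}\mathrm{vol}(\mathbf T|_{V_0})^{2/5}.$$

Therefore

$$\mathbb E\,\varsigma_5(\mathbf T)^2\le\epsilon_2:=d^5\exp(-c_d\xi^{-1/2}).$$

Summing over $j$, the Kraus operators $\mathbf E$ of all successful runs satisfy $\sum\varsigma_5(\mathbf E)^2\le2\epsilon_2$. Each of them satisfies $|\mathrm{tr}\,\mathbf E|\le2\|\mathbf E\|+d\,\varsigma_5(\mathbf E)$. So $\Delta^\sigma(s)$ has

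$$\mu\le d,\qquad \nu\le\big(2\sqrt d+d\sqrt{2\epsilon_2}\big)^2 .$$

A minimum is at most an average, so (1) gives

$$\underline{\mathrm{Fid}}(\Delta^\sigma(s))^2\le\frac5{d+1}+O_d(\sqrt{\epsilon_2})\quad\text{for every }\sigma.$$

Both $\epsilon_1$ and $\epsilon_2$ tend to $0$ with $\xi$, and neither depends on the PCP instance. Fixing $\xi$ small enough proves the first statement by (F3). The second follows because $(d-5)/d<1-5/(d+1)$. ∎

**Remark 6.4.** Theorem 5.6 needs the minimum over *all* inputs. Omit Stage 1 above, and minimize only over inputs in a fixed hyperplane $e^\perp$. The same proof, with (1) applied to the compression to $e^\perp$, separates infidelity at most $\varepsilon$ from infidelity at least $1-5/d-\varepsilon$. So for $d\ge6$, a single level that is known to be empty makes every finite ratio uncomputable.

## 7. Conclusion

We extended fidelity-based model checking from QMCs to finite QMDPs with algebraic entries, for until formulas without nested quantifiers. The fidelity under the worst scheduler is computable to any precision. The infidelity under the best scheduler can be approximated within the ratio $d+4\sqrt d+5$, up to an arbitrarily small additive error. For $d\ge6$, it cannot be approximated within the ratio $d-5$.

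The following questions remain:

- the exact threshold between these two ratios, and its value for $d\le5$;
- the running time needed to achieve a ratio of order $d$;
- whether a similar threshold holds for games in which a controller and an adversary both make choices.
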